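\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{hyp}{Spike Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\operatorname{\mathbb E}}
\renewcommand{\P}{\operatorname{\mathbb P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\fdp}{\mathrm{FDP}}
\newcommand{\tpp}{\mathrm{TPP}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}

\title{The Power--False Discovery Trade-off of Polynomial-Time\\ Variable Selection, Assuming Hardness of Spike Detection}
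\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider regression with an i.i.d.\ Gaussian design and a constant fraction of nonzero coefficients. Su, Bogdan and Cand\`es showed that the Lasso must trade power against false discoveries however strong the effects are, while $\ell_0$ selection need not, and they asked for an efficient method that selects well. We find the best trade-off available to \emph{any} polynomial-time method, conditionally on one hypothesis. It states that a negative spike with independent, centered, bounded entries cannot be efficiently detected in a Gaussian sample below the analogue of the spectral threshold; it extends the usual conjecture from i.i.d.\ entries to entries with different known laws. Under it, for every finitely supported prior and every positive noise level, no polynomial-time method crosses an explicit curve. Bayes approximate message passing attains this curve for almost every noise level. The same statements hold for mean squared error. It follows that, under the hypothesis, there is a range of sample sizes in which $\ell_0$ selection of strong effects is nearly perfect and no efficient method is. The proof is an average-case reduction that builds a regression with independent columns out of a spiked sample. A second reduction, for equal effects and small $k/p$, derives the barrier $n\approx2k\log(p/k)$ from exponential-time hardness of sparse spikes with i.i.d.\ entries.
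\end{abstract}

\section{Introduction}

A statistician who wants to select variables in a large regression has many fast methods at hand: the Lasso, SLOPE, stepwise search, local solvers for nonconvex penalties, stability selection, knockoffs. When one of them returns too many null variables, it is natural to blame some feature of that method and to look for a better one. This paper is about where that search has to stop.

Suppose that
\[
y=X\beta+z,
\]
where the $n\times p$ design $X$ has independent Gaussian entries, $n/p\to\delta$, and a fraction $\epsilon$ of the coefficients is nonzero. Su, Bogdan and Cand\`es \cite{SBC} proved that along the Lasso path the false discovery proportion (FDP) stays above a positive function of the true positive proportion (TPP), whatever the signal strength. They traced this to shrinkage. They also proved that for $\epsilon<\delta$ and large equal effects, $\ell_0$-penalized least squares makes almost no errors of either kind. That estimator is expensive to compute, and their paper ends by asking for a method that is both efficient and accurate in this regime.

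Better trade-offs have since been obtained for particular procedures, such as thresholded bridge estimators \cite{WWM} and SLOPE \cite{BKRS}. The best efficient procedure is widely believed to be approximate message passing (AMP) \cite{DMM} with the Bayes denoiser \cite{KMSSZ,BKMMZ,CM}. The rigorous support for this belief consists of lower bounds against restricted families, such as symmetric convex penalties \cite{CM} and first-order methods with a bounded number of iterations \cite{CMW,MW}. These bounds say nothing about a method outside the family.

Our main contribution is a lower bound against all polynomial-time methods. At present such a bound can only be conditional, and ours rests on a hypothesis about telling white noise from a Gaussian sample whose variance is reduced in one hidden direction. We show that a method improving on the Bayes AMP trade-off by any fixed amount would solve this testing problem below its conjectured computational threshold. For finitely supported priors and almost every positive noise level, the hypothesis therefore determines the exact boundary of the $(\tpp,\fdp)$ pairs that can be reached efficiently. It also gives a negative answer to the question of \cite{SBC} when $\epsilon<\delta<\delta^\sharp(\epsilon)$, for an explicit threshold with $\delta^\sharp(\epsilon)\sim2\epsilon\log(1/\epsilon)$ as $\epsilon\to0$.

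\section{The Polynomial-Time Trade-off Diagram}

\subsection{The working model}

Fix $\delta>0$ and $\sigma>0$, and let $n=\lfloor\delta p\rfloor$ with $p\to\infty$. The entries of $X$ are i.i.d.\ $\mathcal N(0,1/n)$, those of $z$ are i.i.d.\ $\mathcal N(0,\sigma^2)$, and those of $\beta$ are i.i.d.\ copies of a finitely supported variable $\Pi$ with $\P(\Pi\ne0)=\epsilon\in(0,1)$. The three arrays are independent. For $S\subset\{1,\dots,p\}$ put
\[
\fdp(S)=\frac{|\{j\in S:\beta_j=0\}|}{|S|\vee1},\qquad
\tpp(S)=\frac{|\{j\in S:\beta_j\ne0\}|}{k\vee1},
\]
where $k$ is the number of nonzero coefficients.

\paragraph{Efficient methods} An algorithm is \emph{efficient} if it runs in time polynomial in $p$ on every input. It may be randomized and may have $\Pi,\delta,\sigma$ built in. We count an arithmetic operation, comparison, square root, exponential or Gaussian draw as one step. A \emph{selection method} returns a list of sets, and an \emph{estimator} returns a list of vectors. Our lower bounds apply to all members of the list at once, so they cover a whole computed path, even if an oracle chooses the tuning parameter.

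\paragraph{Noise} The level $\sigma$ may be arbitrarily small but not zero. Without noise, lattice basis reduction recovers integer coefficients from very few observations \cite{GZlattice}.

\subsection{The hardness hypothesis}

Let $(\ell_j,v_j)$, $j\le p$, be i.i.d.\ pairs from a fixed law such that $v_1$ is bounded, $\E v_1^2>0$ and
\[
\E[v_1\mid\ell_1]=0 .
\]
We observe the \emph{labels} $\ell_1,\dots,\ell_p$, which tell us the law of each entry of the hidden vector $v$. We also observe $N$ rows in $\R^p$, where $N/p\to\delta'>0$. Given the labels and $v$, the rows are i.i.d.\ with law
\begin{equation}\label{eq:spike}
H_0:\ \mathcal N(0,I)\qquad\text{or}\qquad H_1:\ \mathcal N\bigl(0,\,I-\theta\,vv^\top/\|v\|^2\bigr).
\end{equation}
Here $\theta\in(0,1)$ is fixed and $0/0=0$. Set
\[
\Lambda=\delta'\theta^2\,\frac{\E[\Var(v_1\mid\ell_1)^2]}{(\E v_1^2)^2}.
\]

\begin{hyp}
If $\Lambda<1$, then for every efficient test of \eqref{eq:spike} the sum of the two error probabilities has a positive limit inferior.
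\end{hyp}

Without labels, \eqref{eq:spike} is the spiked Wishart model with an i.i.d.\ prior, and $\Lambda=\delta'\theta^2=1$ is the familiar spectral threshold \cite{BBP,PWBM}. Hardness below that threshold is a well-known conjecture. Bandeira, Kunisky and Wein \cite{BKW} supported it, for spikes of either sign, by a lower bound against low-degree polynomials. Allowing labels makes the hypothesis formally stronger, but the same evidence is available.

\begin{proposition}\label{prop:ld}
Let $\Lambda<1$ and $D=o(p)$. Then $\E_{H_1}f\le C(\E_{H_0}f^2)^{1/2}$ for every polynomial $f$ of degree at most $D$ in the rows, with coefficients depending arbitrarily on the labels. The constant $C$ depends on neither $f$ nor $p$.
\end{proposition}

A bound of this kind is evidence and not a proof; see \cite{BHJK} for limits of the general low-degree heuristic. We assume only the specific statement above.

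\subsection{Main result}

Let $Y_\gamma=\gamma\Pi+\sqrt\gamma\,W$, where $W$ is an independent standard normal. Write $\mmse(\gamma)=\E\Var(\Pi\mid Y_\gamma)$ and
\begin{equation}\label{eq:gstar}
\gamma^\sharp=\inf\bigl\{\gamma>0:\ \gamma\,(\sigma^2+\mmse(\gamma)/\delta)>1\bigr\}.
\end{equation}

\begin{theorem}\label{thm:main}
In the working model, let $q^\sharp$ be the function in \eqref{eq:q} and fix $\eta>0$.
\begin{enumerate}
\item[(a)] Under the Spike Hypothesis, for \textbf{every efficient selection method}, with probability tending to one all the sets $S$ that it returns obey
\[
\fdp(S)\ge q^\sharp(\tpp(S))-\eta .
\]
\item[(b)] Under the Spike Hypothesis, for \textbf{every efficient estimator}, with probability tending to one all the vectors $\widehat\beta$ that it returns obey $\|\widehat\beta-\beta\|^2/p\ge\mmse(\gamma^\sharp)-\eta$.
\item[(c)] For Lebesgue-almost every $\sigma$, both bounds are \textbf{attained}, and this needs no hypothesis. With probability tending to one, a fixed number of Bayes AMP iterations yields an estimate with $\|\widehat\beta-\beta\|^2/p\le\mmse(\gamma^\sharp)+\eta$ and, for every $u\in[0,1]$, a set with $|\tpp-u|\le\eta$ and $\fdp\le q^\sharp(u)+\eta$.
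\end{enumerate}
\end{theorem}

Part (c) is a standard consequence of state evolution \cite{BM}. The new content is in (a) and (b), which we prove by turning any counterexample into an efficient test for an instance of \eqref{eq:spike} with $\Lambda<1$.

\subsection{The boundary curve $q^\sharp$}

Let $\alpha(u;\gamma)$ be the smallest size of a test of $\Pi=0$ against $\Pi\ne0$ that is based on $Y_\gamma$ and has power $u$. Define $q(0;\gamma)=0$ and
\begin{equation}\label{eq:q}
q(u;\gamma)=\frac{(1-\epsilon)\alpha(u;\gamma)}{(1-\epsilon)\alpha(u;\gamma)+\epsilon u},\qquad q^\sharp(u)=q(u;\gamma^\sharp).
\end{equation}
The function $\alpha(\cdot\,;\gamma)$ is continuous, convex, and positive on $(0,1]$. Since the likelihood ratio is unbounded, $\alpha(u;\gamma)/u\to0$ as $u\to0$. Hence $q(\cdot\,;\gamma)$ is continuous, nondecreasing, and positive on $(0,1]$. It is also nonincreasing and continuous in $\gamma$, and monotonicity in $u$ makes this continuity uniform in $u$. If the nonzero effects all equal $M>0$, then $\alpha(u;\gamma)=\Phi(\Phi^{-1}(u)-M\sqrt\gamma)$.

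\subsection{A reduction without labels}

For equal effects and small $\epsilon$, we can start from a spike with i.i.d.\ entries. The price is a slower reduction.

\begin{theorem}\label{thm:iid}
For each $\eta\in(0,1)$ there is $\epsilon_0>0$ with the following property. In the working model, let $\Pi\in\{0,M\}$ with $M,\sigma>0$ arbitrary, and let
\[
\epsilon<\epsilon_0,\qquad\delta\le(2-\eta)\,\epsilon\log(1/\epsilon),\qquad\rho=\epsilon^{\eta^2/64}.
\]
Suppose that an efficient method returns a set with $\tpp\ge\eta$ and $\fdp\le1-\eta$ with probability not tending to zero. Consider \eqref{eq:spike} in dimension $d$ with no labels, $v_j+\rho$ i.i.d.\ Bernoulli$(\rho)$, and $N=\lceil\rho d\log^2(1/\rho)\rceil$. Then for some $\theta\in(0,1)$ there is a test running in time $O(\exp(\sqrt\rho\cdot\rho d))$ whose errors tend to zero along an infinite sequence of $d$.
\end{theorem}

The testing problem here is sparse principal component analysis with about $\rho d$ large entries, far below the spectral threshold. For the signed version of this prior, the low-degree bounds of Ding, Kunisky, Wein and Bandeira \cite{DKWB1,DKWB2} suggest that the exponent of the running time must be at least of order $(\rho d)^2/N\approx\rho d/\log^2(1/\rho)$. For small $\rho$ the test in Theorem~\ref{thm:iid} would be far faster. If no such test exists, then below the stated sample size every efficient method that finds a fraction $\eta$ of the signals has FDP above $1-\eta$. This is an exponential-time assumption, and it is separate from the Spike Hypothesis.

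\subsection{What is new, and related work}

Several reductions connect sparse principal components with sparse regression. Bresler, Park and Persu \cite{BPP} regress one coordinate on the others. Kelner, Koehler, Meka and Rohatgi \cite{KKMR} and Buhai, Ding and Tiegel \cite{BDT} use negative spikes to obtain hardness for correlated designs. Brennan and Bresler \cite{BB} use them for mixtures of regressions and for corrupted data. The idea of starting from a negative spike comes from these papers. Lattice assumptions give hardness for ill-conditioned designs, and for nearly isotropic ones when $\beta$ is not identifiable \cite{GVV}. For independent columns and $k=o(p)$, evidence of a barrier at order $k\log(p/k)$ comes from overlap gaps \cite{GZ} and low-degree bounds \cite{FP}. We know of no earlier reduction that reaches independent columns under linear sparsity, or that identifies the exact error of the best efficient method there.

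The obstacle is that regression is partly easy. The vector $X^\top y$ is already correlated with $\beta$, whereas a reduction cannot know any vector correlated with a hard spike. We separate the two parts by removing $O(\log p)$ adaptively chosen rows, after which the remaining rows carry a centered spike. The resulting construction is accurate to $O(\sqrt{\log p})$ in Frobenius norm, for a matrix whose norm is of order $p$. This accuracy is what keeps the reduction polynomial.

The row removal uses Gaussian conditioning as in \cite{Bolt,BM}, in a form close to Householder bidiagonalization and its adaptive version \cite{Lu}. Orthogonalization was used in \cite{MW} to prove optimality of AMP among first-order methods. We use the Brownian observation process of stochastic localization \cite{EM}. The picture of an instance planted around an AMP fixed point appears in \cite{Huang}, and passing from recovery to detection with held-out data is a common device; see, for example, \cite{DHSS}. For Bayes-optimal FDP--TPP curves without a computational constraint, see \cite{ALM}.

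\section{Is Shrinkage to Blame?}

\subsection{Comparison with $\ell_0$ selection}

Take $\Pi\in\{0,M\}$. Theorem 3.1 of \cite{SBC} states that for $\delta>\epsilon$, a suitably tuned $\ell_0$ estimator has $\fdp\to0$ and $\tpp\to1$ as $p\to\infty$ and then $M\to\infty$. Let $\mmse_\epsilon$ be the function $\mmse$ for the Bernoulli$(\epsilon)$ prior, and put
\[
\delta^\sharp(\epsilon)=\sup_{\gamma>0}\gamma\,\mmse_\epsilon(\gamma).
\]

\begin{corollary}\label{cor}
In the working model, let $\Pi\in\{0,M\}$.
\begin{enumerate}
\item[(a)] Let $\delta<\delta^\sharp(\epsilon)$ and $\bar\gamma=\inf\{\gamma:\gamma\,\mmse_\epsilon(\gamma)>\delta\}$. Under the Spike Hypothesis, Theorem~\ref{thm:main}(a) holds for all $M,\sigma>0$ with the single curve obtained by putting $\Phi(\Phi^{-1}(u)-\sqrt{\bar\gamma})$ in place of $\alpha$ in \eqref{eq:q}.
\item[(b)] If $\delta>\delta^\sharp(\epsilon)$, then an efficient method, chosen according to $M$, has $\fdp\to0$ and $\tpp\to1$ as $p\to\infty$ and then $M\to\infty$.
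\item[(c)] $\delta^\sharp(\epsilon)=(2+o(1))\,\epsilon\log(1/\epsilon)$ as $\epsilon\to0$.
\end{enumerate}
\end{corollary}

Parts (b) and (c) describe known behavior of AMP \cite{KMSSZ,RXZ} and are included for comparison. Above $\delta^\sharp$, the early false discoveries of the Lasso are a defect that another efficient method repairs. For $\epsilon<\delta<\delta^\sharp$, exhaustive search repairs it, but under the hypothesis nothing efficient does. The ratio of the endpoints of this interval is unbounded as $\epsilon\to0$.

\subsection{An informal account of the reduction}

Rotate the observations so that $y$ points along the first axis. The first row of $X$ is then proportional to $X^\top y$, the marginal regression statistic discussed at the end of \cite{SBC}. It behaves like $\beta$ observed in Gaussian noise. Every other row has response zero, so its variance in the direction $\beta$ is reduced. A regression is thus one noisy look at $\beta$ together with a negatively spiked sample.

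This spike is easy to detect, since the first row supplies an estimate $m_1$ correlated with it. Rotate the other rows so that only one of them has a component along $m_1$. That row gives a second noisy look at $\beta$, and hence a better estimate $m_2$. The spike in the rows that remain has lost its component along $m_1$. If we continue, the accumulated signal-to-noise ratio follows the AMP recursion
\[
\gamma\mapsto F(\gamma)=\frac1{\sigma^2+\mmse(\gamma)/\delta}.
\]
At its first fixed point, the remaining spike is $\beta$ minus its posterior mean given all the looks. Its entries are independent and centered, and its parameter $\Lambda$ equals the slope of $F$. So the condition that stops AMP also puts the remaining spike below its threshold. The reduction runs this process backwards, making the first few rows from the labels and taking all the others from the spiked sample.

\section{Discussion}

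Under the Spike Hypothesis, Theorem~\ref{thm:main} gives a benchmark for all efficient selection methods in the working model. For example, a method whose FDP is asymptotically at most $q$ cannot have power above $\sup\{u:q^\sharp(u)\le q\}$, whatever statistic or calibration it uses.

We do not know whether the labeled hypothesis follows from its i.i.d.\ case. Theorem~\ref{thm:iid} removes the labels, but it uses exponential time and is sharp only as $\epsilon\to0$. Our proofs also rely on rotational invariance and on a finitely supported prior. Correlated designs remain open, and so do continuous effect sizes without noise.

\appendix

\section{Plan of the Proofs}\label{app:plan}

From now on we multiply the data by $\sqrt n$. Thus $X$ has standard normal entries, and ``noise level $\sigma$'' means noise variance $n\sigma^2$. We compare data sets by
\[
\dist^2\bigl((X,y),(X',y')\bigr)=\|X-X'\|_F^2+\|y-y'\|^2/p .
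\]
The letters $c,C$ denote positive constants that depend neither on $p$ nor on the index $t$ below. ``With high probability'' means with probability tending to one.

We need a slightly larger model in which each coefficient comes with an observed \emph{hint}. The pairs $(\beta_j,o_j)$ are i.i.d.\ copies of a finitely valued pair $(\Pi,o)$ and are independent of $(X,z)$. We assume that $\Pi$ is not a function of $o$. The posterior mean
\[
m(o,\gamma,s)=\E[\Pi\mid o,Y_\gamma=s]=\frac{\E[\Pi e^{s\Pi-\gamma\Pi^2/2}\mid o]}{\E[e^{s\Pi-\gamma\Pi^2/2}\mid o]}
\]
is Lipschitz in $(\gamma,s)$, since its derivatives are covariances of bounded variables. By \cite{GWSV}, applied given $o$, the function $\mmse_o(\gamma)=\E\Var(\Pi\mid o,Y_\gamma)$ is $C^1$ on $[0,\infty)$ with
\begin{equation}\label{eq:der}
\mmse_o'(\gamma)=-\E[\Var(\Pi\mid o,Y_\gamma)^2]<0 .
\end{equation}
Let $\gamma_\infty$ be the smallest fixed point of the bounded increasing function
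\[
F(\gamma)=\frac{\delta}{\delta\sigma^2+\mmse_o(\gamma)} .
\]
Call the model \emph{stable} if $F'(\gamma_\infty)<1$. In that case $F$ first meets the diagonal transversally. A perturbation of $F$ that is small in $C^1$ on compact sets therefore preserves stability and moves $\gamma_\infty$ only slightly.

The \emph{residual problem} of the model is the instance of \eqref{eq:spike} with
\[
\ell_1=(o,Y_{\gamma_\infty}),\qquad v_1=\Pi-m(o,\gamma_\infty,Y_{\gamma_\infty}),\qquad
\theta=\frac{\mmse_o(\gamma_\infty)}{\delta\sigma^2+\mmse_o(\gamma_\infty)} .
\]
By \eqref{eq:der}, its parameter is
\begin{equation}\label{eq:Lambda}
\Lambda=(\delta'/\delta)\,F'(\gamma_\infty).
\end{equation}

\paragraph{Step 1} We turn the residual problem into an approximate regression (Appendix~\ref{app:sim}).

\begin{lemma}\label{lem:sim}
For a stable model there are a constant $K$ and an efficient algorithm that maps the labels and $n$ rows of the residual problem to a pair $(\widehat X,\widehat y)$ with the following property. Under $H_1$, the pair can be coupled with regression data $(X,y)$, having the same coefficients and hints and noise level $\sigma$, so that $\dist^2((\widehat X,\widehat y),(X,y))\le K\log p$ with high probability.
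\end{lemma}

\paragraph{Step 2} An arbitrary algorithm need not tolerate even this small error, so we modify it (Appendix~\ref{app:rob}). Fix a function $\omega$ from hint values to $\{0,1\}$ and define the loss
\[
\cL(b)=\frac1p\sum_j\omega(o_j)(b_j-\beta_j)^2 .
\]
For $\nu\in(0,1)$, let $o_j^+$ consist of $o_j$ and, independently with probability $\nu$, the value of $\beta_j$.

\begin{lemma}\label{lem:rob}
Suppose that an efficient estimator $\cA$, given hints $o_j$ and data at noise level $\sigma$, returns a vector with $\cL\le\lambda$ with probability bounded away from zero along a sequence of $p$. Fix $\sigma_0\in(0,\sigma)$ and $\nu\in(0,1)$. For each tolerance $E_p\ge\log p$ there is an estimator $\cA^+$ using the hints $o_j^+$ and running in time $e^{CE_p}$, where $C$ does not depend on $E_p$, with the following property. Along the same sequence, an instance $(\beta,o^+,X,y)$ at noise level $\sigma_0$ is with high probability such that, on \emph{every} input within squared distance $E_p$ of $(X,y)$, $\cA^+$ returns a vector with $\cL\le\lambda$ with probability at least $1-1/p$.
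\end{lemma}

\paragraph{Step 3} An estimate that improves on the posterior mean given the labels is correlated with the spike, and held-out rows can confirm this. That gives the next lemma (Appendix~\ref{app:main}).

\begin{lemma}\label{lem:est}
Assume the Spike Hypothesis, and let the model be stable. If
\[
\lambda<\E[\omega(o)\Var(\Pi\mid o,Y_{\gamma_\infty})],
\]
then the probability that an efficient estimator returns a vector with $\cL\le\lambda$ tends to zero.
\end{lemma}

\paragraph{Step 4} A good selected set need not give a good estimate; it might, for instance, carry no information on signs. We bridge this gap with hints that narrow a few coefficients down to two possible values. This completes the proof of Theorem~\ref{thm:main}, also in Appendix~\ref{app:main}.

\section{Building a Regression from a Spike}\label{app:sim}

We first record an exact way of generating a Gaussian matrix along adaptively chosen directions.

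\begin{lemma}\label{lem:rows}
Let $T<n-1$ and let $\cF_{-1}\subset\dots\subset\cF_T$ be a filtration. Let $e_0,\dots,e_T\in\R^{p+1}$ be orthonormal, with $e_t$ measurable for $\cF_{t-1}$, and let $Q_t$ be the projection orthogonal to $e_0,\dots,e_t$. For $t\le T$, let $(\chi_t,\bar g_t)$ be $\cF_t$-measurable and independent of $\cF_{t-1}$, where $\chi_t$ has the chi law with $n-t$ degrees of freedom and $\bar g_t$ is an independent standard normal vector. Let $\bar g_{T+1},\dots,\bar g_{n-1}$ be i.i.d.\ standard normal vectors independent of $\cF_T$. Let $Z$ have rows
\[
\chi_te_t+Q_t\bar g_t\quad(0\le t\le T),\qquad Q_T\bar g_i\quad(T<i<n).
\]
If $O$ is an independent Haar orthogonal matrix, then $OZ$ has i.i.d.\ standard normal entries and is independent of $\cF_{-1}$.
\end{lemma}

\begin{proof}
Let $Z_t$ consist of rows $t,\dots,n-1$, let $O_t$ be independent Haar matrices of order $n-t$, and put $Q_{-1}=I$. We show by backward induction that, given $\cF_{t-1}$, the matrix $O_tZ_t$ has the law of $GQ_{t-1}$, where $G$ is standard normal. This is clear for $t=T+1$.

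For $t\le T$, replacing $O_t$ by $O_t\operatorname{diag}(1,O_{t+1})$ does not change the law. Given $\cF_t$, the law of $O_{t+1}Z_{t+1}$ depends only on $Q_t$, which is $\cF_{t-1}$-measurable. So, given $\cF_{t-1}$, the matrix $O_tZ_t$ has the law of $O_t(\chi_t\mathbf e\,e_t^\top+GQ_t)$, where $\mathbf e$ is the first coordinate vector and $O_t,\chi_t,G$ are independent. Now $\chi_tO_t\mathbf e$ and $O_tG$ are independent and standard normal, and $Q_{t-1}=e_te_t^\top+Q_t$. This proves the claim for $t$, and the case $t=0$ is the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sim}]
\emph{The schedule.} Put $\gamma_{-1}=0$ and
\[
r_0=\delta\sigma^2+\E\Pi^2,\qquad\gamma_t=\delta/r_t,\qquad r_{t+1}=\delta\sigma^2+\mmse_o(\gamma_t).
\]
Then $\gamma_0\le F(0)<\gamma_\infty$ and $\gamma_{t+1}=F(\gamma_t)$. Hence $\gamma_t$ increases strictly to $\gamma_\infty$, and by stability it does so geometrically. Choose $T=\lceil C\log p\rceil$ with $\gamma_\infty-\gamma_{T-1}\le1/p$. Write $\Delta_t=\gamma_t-\gamma_{t-1}$ and $D_t=r_{t-1}-r_t$, so that
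\begin{equation}\label{eq:Delta}
\Delta_0=\frac\delta{r_0},\qquad\Delta_t=\frac{\delta D_t}{r_tr_{t-1}}\quad(t\ge1).
\end{equation}

\emph{The algorithm.} The labels contain a vector $Y(\gamma_\infty)$ of observations of $\beta$. Add independent Brownian bridges on $[0,\gamma_\infty]$ to $(\gamma/\gamma_\infty)Y(\gamma_\infty)$. This produces, without knowledge of $\beta$, the process
\[
Y(\gamma)=\gamma\beta+B(\gamma),
\]
where $B$ is a standard Brownian motion in $\R^p$ independent of the coefficients and hints. Only its values at $\gamma_0,\dots,\gamma_T$ are needed. Compute
\[
m_0=0,\qquad m_t=m(o,\gamma_{t-1},Y(\gamma_{t-1}))\quad(1\le t\le T)
\]
coordinatewise, and define $m_\infty$ in the same way from $\gamma_\infty$. Thus $v=\beta-m_\infty$. Let $u_1,\dots,u_T$ be the Gram--Schmidt orthonormalization of $m_1,\dots,m_T$, completed by any fixed rule in case of degeneracy. Let $P_t$ be the projection orthogonal to $u_1,\dots,u_t$, with $P_0=I$. The algorithm knows the vectors
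\[
h_t=\frac{Y(\gamma_t)-Y(\gamma_{t-1})}{\sqrt{\Delta_t}}=\sqrt{\Delta_t}\,\beta+g_t ,
\]
where $g_t$ is the normalized increment of $B$. It forms the rows
\begin{equation}\label{eq:alg}
\widehat x_0=h_0,\qquad
\widehat x_t=P_th_t-\sqrt{\delta p\,r_t/r_{t-1}}\;u_t\quad(1\le t\le T),\qquad
\widehat x_i=P_T\xi_i\quad(T<i<n),
\end{equation}
where the $\xi_i$ are rows of the residual problem. It gives row $0$ the response $p\sqrt{\delta r_0}$ and all other rows the response $0$. Finally it multiplies the matrix and the response vector by a Haar matrix $O$.

\emph{The exact regression.} Put
\[
w_t=P_t\beta,\qquad\bar w_t=(w_t,\sigma\sqrt n)\in\R^{p+1},\qquad R_t=\|\bar w_t\|^2,\qquad b_t=\langle u_t,\beta\rangle .
\]
Pad $u_t$ with a zero. Then $\bar w_{t-1}=b_tu_t+\bar w_t$ and $R_{t-1}=R_t+b_t^2$. Define
\[
e_0=\frac{\bar w_0}{\sqrt{R_0}},\qquad e_t=\frac{b_t\bar w_t-R_tu_t}{\sqrt{R_tR_{t-1}}}\quad(t\ge1).
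\]
Each $e_t$ with $t\geq 1$ is a unit vector orthogonal to $u_1,\dots,u_{t-1}$ and to $\bar w_{t-1}$. By induction, $e_0,\dots,e_t$ is an orthonormal basis of the span of $u_1,\dots,u_t,\bar w_t$.

For $t\le T$, extend $g_t$ to $\bar g_t$ by one independent normal coordinate. Take the $\chi_t$ and the remaining $\bar g_i$ independent of everything so far except the $\xi_i$, which are coupled to the $\bar g_i$ below. Let $\cF_{-1}$ be generated by the coefficients and hints. Let $\cF_t$ add $B$ on $[0,\gamma_t]$ and the pairs $(\chi_s,\bar g_s)$, $s\le t$. Since $u_t$ uses $Y$ only up to time $\gamma_{t-1}$, Lemma~\ref{lem:rows} applies.

Let $X$ be the first $p$ columns of $OZ$, and let $y=OZ\bar w_0$. Then $y$ equals $X\beta$ plus $\sigma\sqrt n$ times the last column, so $(X,y)$ has exactly the required law. We compare it with $(\widehat X,\widehat y)$ before the common rotation $O$.

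The response of row $0$ is $\chi_0\sqrt{R_0}=p\sqrt{\delta r_0}+O_\P(\sqrt p)$, and the other responses vanish. So $\|y-\widehat y\|^2/p=O_\P(1)$. For $t\le T$, the first $p$ coordinates of row $t$ are
\begin{equation}\label{eq:true}
x_t=P_t(a_t\beta+g_t)-a_t'u_t-\zeta_t\,w_t/\sqrt{R_t},\qquad\zeta_t=\langle\bar w_t,\bar g_t\rangle/\sqrt{R_t}.
\end{equation}
Here $a_0=\chi_0/\sqrt{R_0}$, the term in $u_t$ is absent for $t=0$, and for $t\ge1$
\[
a_t=\frac{\chi_tb_t}{\sqrt{R_tR_{t-1}}},\qquad a_t'=\frac{\chi_t}{\sqrt{1+b_t^2/R_t}} .
\]
The $\zeta_t$ are i.i.d.\ standard normal, because $\bar w_t$ is $\cF_{t-1}$-measurable. The variables $\chi_t-\sqrt{\delta p}$ are independent with bounded fourth moments. By Chebyshev's inequality, with high probability
\begin{equation}\label{eq:chi}
\sum_{t\le T}\bigl\{\zeta_t^2+(\chi_t-\sqrt{\delta p})^2\bigr\}\le CT .
\end{equation}

\emph{Estimates for $R_t$ and $b_t$.} For $t\ge1$, let $\cG_t$ be generated by the hints and by $Y$ on $[0,\gamma_{t-1}]$, and define $\cG_\infty$ with $\gamma_\infty$. The projection $P_t$ is $\cG_t$-measurable, different coordinates are independent given $\cG_t$, and $m_t=\E[\beta\mid\cG_t]$ by sufficiency of the endpoint.

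A vector with independent, centered, bounded entries has a projection on a fixed $t$-dimensional space whose squared norm exceeds $C(t+x)$ with probability at most $e^{-x}$. This follows from Hoeffding's inequality and a net. Applied given $\cG_\infty$, it shows that with high probability
\begin{equation}\label{eq:proj}
\|(I-P_T)v\|^2\le CT .
\end{equation}
Since $P_tm_t=0$, we have $R_t=n\sigma^2+\|\beta-m_t\|^2-\|(I-P_t)(\beta-m_t)\|^2$. The middle term is a sum of bounded i.i.d.\ variables with mean $r_t-\delta\sigma^2$. The last term has second moment at most $Ct^2$, by the same projection bound given $\cG_t$. Hence
\begin{equation}\label{eq:R}
\E(R_t-pr_t)^2\le Cp\qquad(t\le T).
\end{equation}

Put $d_t=m_t-m_{t-1}$. Its entries are i.i.d.\ with second moment $D_t$. Since $\langle u_t,m_t\rangle=\|P_{t-1}d_t\|$,
\begin{equation}\label{eq:bdec}
b_t-\sqrt{pD_t}=\bigl(\|d_t\|-\sqrt{pD_t}\bigr)+\bigl(\|P_{t-1}d_t\|-\|d_t\|\bigr)+\langle u_t,m_\infty-m_t\rangle+\langle u_t,v\rangle .
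\end{equation}
By the Lipschitz property of $m$, an increment of the posterior mean over a time interval of length $\Delta$ has, given the past, variance at most $C\Delta$ and fourth moment at most $C\Delta^2$ in each coordinate. It also has conditional mean zero. By \eqref{eq:der}, $D_t\ge c\Delta_{t-1}$ for $t\ge2$. For such $t$, the first three terms in \eqref{eq:bdec} therefore have second moments at most
\[
\frac{\Var\|d_t\|^2}{pD_t}\le C\Delta_{t-1},\qquad
\E\|(I-P_{t-1})d_t\|^2\le Ct\Delta_{t-1},\qquad
C(\gamma_\infty-\gamma_{t-1}),
\]
respectively. For $t=1$ the second term vanishes, and the other two have bounded second moments because $D_1>0$. All these bounds are summable in $t$. The squares of the fourth terms add up to the left side of \eqref{eq:proj}. So with high probability
\begin{equation}\label{eq:b}
\sum_{t=1}^T(b_t-\sqrt{pD_t})^2\le CT .
\end{equation}

\emph{The first $T+1$ rows.} The numbers $R_t/p$ and $r_t$ lie in a fixed compact subset of $(0,\infty)$, and $b_t^2\le Cp$. In $a_t$ and $a_t'$, replace first $\chi_t$ by $\sqrt{\delta p}$, then $b_t$ by $\sqrt{pD_t}$, and then each $R_s$ by $pr_s$. By \eqref{eq:Delta}, the results are $\sqrt{\Delta_t}$ and $\sqrt{\delta p\,r_t/r_{t-1}}$. Comparing \eqref{eq:alg} with \eqref{eq:true} gives, for $1\le t\le T$,
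\[
\|x_t-\widehat x_t\|^2\le C\Bigl\{\zeta_t^2+(\chi_t-\sqrt{\delta p})^2+(b_t-\sqrt{pD_t})^2+\frac{D_t}p\sum_{s=t-1}^t(R_s-pr_s)^2\Bigr\}.
\]
Likewise $\|x_0-\widehat x_0\|=O_\P(1)$. As $\sum_tD_t\le r_0$, the last terms add up to $O_\P(1)$ by \eqref{eq:R}. With \eqref{eq:chi} and \eqref{eq:b}, we get $\sum_{t\le T}\|x_t-\widehat x_t\|^2\le CT$ with high probability.

\emph{The remaining rows.} Put $\bar v=(v,\|v\|\sqrt{(1-\theta)/\theta})$. Realize $\xi_i$ as the first $p$ coordinates of $(I-\bar v\bar v^\top/\|\bar v\|^2)\bar g_i$. Given the coefficients, hints and $Y$, these rows have the law specified by $H_1$. The true row $x_i$ is obtained from $\bar g_i$ exactly as $\widehat x_i$ is, with $\bar w_T$ in place of $\bar v$.

The difference of the projections on $\bar v$ and on $\bar w_T$ has rank at most two and norm at most $C\|\bar v-\bar w_T\|/\sqrt p$. It is independent of the $\bar g_i$, $i>T$. So with high probability
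\begin{equation}\label{eq:rest}
\sum_{i>T}\|x_i-\widehat x_i\|^2\le C\|\bar v-\bar w_T\|^2 .
\end{equation}
By the choice of $\theta$, the last coordinates of $\bar v$ and $\bar w_T$ differ by $O_\P(1)$. Also
\[
v-w_T=(I-P_T)v-P_T(m_\infty-m_T),\qquad\E\|m_\infty-m_T\|^2\le Cp(\gamma_\infty-\gamma_{T-1})\le C .
\]
By \eqref{eq:proj}, the right side of \eqref{eq:rest} is at most $CT$ with high probability. Since $T=O(\log p)$, the lemma follows.
\end{proof}

\section{Tolerating Small Perturbations}\label{app:rob}

For a standard normal vector $g$, a fixed vector $h$ and a function $\varphi$ with values in $[0,1]$, apply Cauchy--Schwarz to $\E\varphi(g+h)=\E[\varphi(g)e^{\langle h,g\rangle-\|h\|^2/2}]$. This gives
\begin{equation}\label{eq:shift}
\E\varphi(g)\ge e^{-\|h\|^2}\bigl(\E\varphi(g+h)\bigr)^2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:rob}]
Let the success probability of $\cA$ be at least $4c_0>0$ along the sequence.

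\emph{Adjusting the counts.} Call $(\beta_j,o_j)$ the type of coordinate $j$. By permuting the columns at random before running $\cA$, we may assume that its success probability given the types depends only on their counts. For large $p$ there is a count vector $N^*$, within $p^{2/3}$ of the expected counts, for which this probability is at least $2c_0$.

Let $J$ be the set of coordinates whose values are disclosed by $o^+$. With high probability, every type of positive probability occurs fewer times outside $J$ than $N^*$ prescribes. We can then assign new types to the coordinates in $J$ so that the total counts equal $N^*$. Let $\beta^*$ be the new coefficient vector. Given the assignment, $\beta^*-\beta$ is known, and the map
\[
(X,y)\mapsto(X,\,y+X(\beta^*-\beta))
\]
produces regression data for $\beta^*$. This map is $C$-Lipschitz for $\dist$.

The estimator $\cA^+$ tries all count vectors on $J$, assigning types in a fixed order. It also tries all possible values of $\|\beta^*\|^2$. There are polynomially many choices. In every vector returned by $\cA$, it overwrites the coordinates in $J$ with the true $\beta_j$. A vector with loss at most $\lambda$ for the new types then has loss at most $\lambda$ for the original ones. It remains to treat the correct choice, conditionally on $(\beta,o^+)$.

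\emph{Adding noise.} Choose a constant $\mu>0$ so small that
\[
\tau^2=n\sigma^2-\frac{\mu\|\beta^*\|^2+n\sigma_0^2}{1-\mu}\ge cp
\]
for all possible $\beta^*$. With $G$ and $g$ standard normal, apply
\begin{equation}\label{eq:kernel}
(X,y)\mapsto(X',y')=\Bigl(\sqrt{1-\mu}\,X+\sqrt\mu\,G,\ \frac y{\sqrt{1-\mu}}+\tau g\Bigr).
\end{equation}
We can write $X=\sqrt{1-\mu}\,X'+\sqrt\mu\,G'$ with $G'$ standard normal and independent of $X'$. Thus \eqref{eq:kernel} turns data for $\beta^*$ at noise level $\sigma_0$ into data at noise level exactly $\sigma$.

Let $f(X,y)$ be the probability that $\cA$ succeeds after \eqref{eq:kernel}. Then $\E f\ge2c_0$, so the set $\{f\ge c_0\}$ has probability at least $c_0$. For the metric $\dist$, the data are a $C$-Lipschitz image of a standard normal vector. By Gaussian concentration they lie within distance $\sqrt{\log p}$ of that set with high probability, uniformly in the conditioning.

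On this event, every input allowed in the lemma lies, after the count adjustment, within distance $C\sqrt{E_p}$ of a point where $f\ge c_0$. Moving the input of \eqref{eq:kernel} by that distance amounts to shifting $(G,g)$ by a vector of squared norm at most $CE_p$. By \eqref{eq:shift}, one run succeeds with probability at least $c_0^2e^{-CE_p}$. Make $\lceil p\,e^{CE_p}\rceil$ independent runs and return all their outputs.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Suppose the conclusion fails. Take $\nu$ small and $\sigma_0<\sigma$ close to $\sigma$. The model with hints $o^+$ and noise level $\sigma_0$ has $\mmse_{o^+}=(1-\nu)\mmse_o$. So it is stable, its fixed point $\gamma^+$ is close to $\gamma_\infty$, and
\[
\lambda^+:=(1-\nu)\,\E[\omega(o)\Var(\Pi\mid o,Y_{\gamma^+})]>\lambda .
\]
By \eqref{eq:Lambda}, its residual problem has $\Lambda<1$ for some $\delta'>\delta$. We construct a test for this problem.

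Apply Lemma~\ref{lem:sim} to the labels and the first $n$ rows. Run $\cA^+$ on the result, with $E_p=(K\vee1)\log p$. This takes polynomial time. Let $m_\infty$ be the posterior mean given the labels. For each returned vector $b$, form $\psi$ with entries $\omega(o_j)(b_j-m_{\infty,j})$.

Under $H_1$, Lemmas~\ref{lem:sim} and~\ref{lem:rob} show that with high probability, along a subsequence, some $b$ has $\cL(b)\le\lambda$. Also $\cL(m_\infty)\to\lambda^+$ in probability. For this $b$ we have $\psi\ne0$ and
\begin{equation}\label{eq:corr}
\frac{\langle\psi,v\rangle^2}{\|\psi\|^2}\ge2\langle\psi,v\rangle-\|\psi\|^2=p\bigl(\cL(m_\infty)-\cL(b)\bigr)\ge cp .
\end{equation}
Since $\|v\|^2\le Cp$, an unused row has variance at most $1-2c_1$ in the direction $\psi/\|\psi\|$, for a constant $c_1>0$.

Reject $H_0$ if, for some nonzero $\psi$ in the list, the $N-n$ unused rows have mean square below $1-c_1$ in that direction. These rows are independent of the list given the labels and $v$. So the power tends to one along the subsequence. Under $H_0$, each of the polynomially many directions causes a rejection with probability at most $e^{-cp}$. This contradicts the Spike Hypothesis.
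\end{proof}

\paragraph{Reduction to stable noise levels} Without hints, the fixed points of $F$ are the solutions of $H(\gamma)=\sigma^2$, where $H(\gamma)=1/\gamma-\mmse(\gamma)/\delta$. At such a point $H'=(F'-1)/\gamma^2$. Also $H(0+)=\infty$ and $\gamma^\sharp=\inf\{\gamma:H(\gamma)<\sigma^2\}$. By Sard's theorem, almost every $\sigma^2$ is a regular value of $H$. For such a value the model is stable and $\gamma_\infty=\gamma^\sharp$.

For arbitrary $\sigma$, the strict inequality in the definition gives $\gamma^\sharp(\sigma')\to\gamma^\sharp(\sigma)$ as $\sigma'\uparrow\sigma$. A method for level $\sigma$ can be used at level $\sigma'$ by adding noise. Since $q$ and $\mmse$ are continuous in $\gamma$, it suffices to prove (a) and (b) for regular values. We assume from now on that $\sigma^2$ is regular. Part (b) is then Lemma~\ref{lem:est} with no hints and $\omega=1$.

\paragraph{Part (c)} We use state evolution in the following form \cite[Theorem 1]{BM}. Let $\gamma'$ be any fixed term of the sequence $\gamma_t$ of Appendix~\ref{app:sim}, without hints. Then Bayes AMP efficiently computes $s\in\R^p$ from $(X,y)$ such that
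\begin{equation}\label{eq:se}
\frac1p\sum_j\varphi(\beta_j,s_j)\to\E\varphi(\Pi,Y_{\gamma'})
\end{equation}
in probability for every bounded Lipschitz $\varphi$. We can take $\gamma'<\gamma^\sharp$ as close to $\gamma^\sharp$ as we wish.

Write $\pi_a(x)=\P(\Pi=a\mid Y_{\gamma'}=x)$. The estimate with entries $\sum_aa\pi_a(s_j)$ has limiting error $\mmse(\gamma')$. The variable $\pi_0(Y_{\gamma'})$ has no atoms, as $\pi_0$ is analytic and nonconstant. By the Neyman--Pearson lemma and \eqref{eq:se}, for each $u\in(0,1)$ a set $\{j:\pi_0(s_j)\le x_u\}$ has $(\tpp,\fdp)\to(u,q(u;\gamma'))$. A fine finite grid of values $u$ gives (c).

\paragraph{Part (a)} Suppose that, with probability not tending to zero, an efficient method returns a set $S$ with $\fdp(S)<q^\sharp(\tpp(S))-\eta$. Call such a set \emph{violating}. Put
\[
\Gamma(S)=\frac1p\sum_{j\in S}\bigl(\pi_0(s_j)-1\{\beta_j=0\}\bigr).
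\]
We first show that, with high probability, every violating set has
\begin{equation}\label{eq:Gamma}
|\Gamma(S)|\ge c_2,
\end{equation}
where $c_2>0$ does not depend on $\gamma'$.

Let $\mathcal C_\gamma$ be the compact convex set of pairs $(\E[\varphi(Y_\gamma);\Pi=0],\,\E[\varphi(Y_\gamma);\Pi\ne0])$ with $0\le\varphi\le1$. We have $\mathcal C_{\gamma'}\subset\mathcal C_{\gamma^\sharp}$, since noise can be added to an observation. The set
\[
\mathcal K=\Bigl\{(x_0,x_1)\in[0,1]\times(0,\epsilon]:\ \frac{x_0}{x_0+x_1}\le q^\sharp(x_1/\epsilon)-\eta\Bigr\}
\]
is compact, because $q^\sharp$ is continuous and vanishes at zero. By the definition of $q^\sharp$ it is disjoint from $\mathcal C_{\gamma^\sharp}$. Choose $c_2>0$ so that the two sets are at distance at least $2c_2$.

Since $k/p\to\epsilon$, the pair $p^{-1}\sum_{j\in S}(1\{\beta_j=0\},1\{\beta_j\ne0\})$ is within $o_\P(1)$ of $\mathcal K$, uniformly over violating $S$. In contrast, the pair $p^{-1}\sum_{j\in S}(\pi_0(s_j),1-\pi_0(s_j))$ is within $o_\P(1)$ of $\mathcal C_{\gamma'}$, uniformly over all $S$. Indeed, its inner product with a unit vector $(l_0,l_1)$ is at most
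\[
\frac1p\sum_j\bigl(l_0\pi_0(s_j)+l_1(1-\pi_0(s_j))\bigr)_+ .
\]
By \eqref{eq:se} this converges to the support function of $\mathcal C_{\gamma'}$, and equicontinuity makes the convergence uniform in $(l_0,l_1)$. The two pairs are at distance $\sqrt2\,|\Gamma(S)|$, which proves \eqref{eq:Gamma}.

We now introduce hints. Let $A$ be the number of atoms of $\Pi$, and let $a_*$ be the smallest absolute value of a nonzero atom. With probability $\kappa$, let $o_j$ be the unordered set $\{\beta_j,\beta_j'\}$, where $\beta_j'$ is an independent uniformly chosen atom. Otherwise let $o_j=\emptyset$. Take $\omega(o)=1\{o\ne\emptyset\}$, and put
\[
V(\gamma)=\E[\Var(\Pi\mid o,Y_\gamma)\mid o\ne\emptyset],
\]
which does not depend on $\kappa$. Then $\mmse_o=(1-\kappa)\mmse+\kappa V$. For small $\kappa$ the model with hints is therefore stable, and its fixed point $\gamma_\kappa$ tends to $\gamma^\sharp$ as $\kappa\to0$. Lemma~\ref{lem:est} rules out any loss level below $\kappa V(\gamma_\kappa)$.

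Compute $s$ and the list of sets from $(X,y)$ alone. Put $\widetilde m_j=m(o_j,\gamma',s_j)$. By \eqref{eq:se} and the independence of the hints given $\beta$, we have $\cL(\widetilde m)\to\kappa V(\gamma')$ in probability. For each $S$ in the list define
\[
\psi_j=\frac{\pi_0(s_j)+\pi_a(s_j)}a\quad\text{if $j\in S$ and $o_j=\{0,a\}$ with $a\ne0$,}
\]
and $\psi_j=0$ otherwise. The hint $\{0,a\}$ has probability $\kappa/A$ both when $\beta_j=0$ and when $\beta_j=a$. On this hint, then, $\widetilde m_j=a\pi_a/(\pi_0+\pi_a)$. For $j\in S$, the product $\psi_j(\beta_j-\widetilde m_j)$ equals $\pi_0(s_j)$ if $\beta_j=a$ and $-\pi_a(s_j)$ if $\beta_j=0$. Its average over $o_j$ is
\[
\frac\kappa A\bigl(\pi_0(s_j)-1\{\beta_j=0\}\bigr).
\]
By Hoeffding's inequality and a union bound, uniformly over the list,
\[
\frac{\langle\psi,\beta-\widetilde m\rangle}p=\frac\kappa A\,\Gamma(S)+o_\P(1),\qquad\frac{\|\psi\|^2}p\le\frac\kappa{a_*^2}+o_\P(1).
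\]
Return the vectors $\widetilde m\pm(c_2a_*^2/A)\psi$ for all $S$ in the list. If some $S$ is violating, then by \eqref{eq:Gamma} one of these vectors has loss at most
\[
\kappa\bigl\{V(\gamma')-(c_2a_*/A)^2\bigr\}+o_\P(1).
\]
For $\gamma'$ close to $\gamma^\sharp$ and $\kappa$ small, the expression in braces is less than $V(\gamma_\kappa)$. This contradicts Lemma~\ref{lem:est} and completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:iid} and Corollary~\ref{cor}}

Write $L=\log(1/\epsilon)$. The next lemma discloses some coefficients so that all the others have the same posterior law.

\begin{lemma}\label{lem:core}
Fix $\eta\in(0,1)$, let $\epsilon$ be small enough, and put $\rho=\epsilon^{\eta^2/64}$. Let $\Pi$ be Bernoulli$(\epsilon)$ and $0<\gamma\le(2-\eta)L$. Let $\mathcal J$ be an independent event of probability $\rho$. Using extra randomness, one can define an event $\mathcal U$, disjoint from $\mathcal J$, with $\P(\Pi=1\mid Y_\gamma,\mathcal U)=\rho$. Moreover, the variable $m=\rho1_{\mathcal U}+\Pi1_{\mathcal U^c}$ obeys
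\[
0<D:=\E m^2=\E m\Pi\le3\rho\epsilon .
\]
\end{lemma}

\begin{proof}
Let $\pi=\P(\Pi=1\mid Y_\gamma)$. The event $\mathcal U$ can occur only on $\mathcal J^c\cap\{\pi\le\rho\}$. There it always occurs if $\Pi=1$, and it occurs with probability $\pi(1-\rho)/(\rho(1-\pi))$ if $\Pi=0$. Bayes' rule gives the first claim, and hence $\E m^2=\E m\Pi$.

If $\Pi=1$, the posterior odds are $\frac\epsilon{1-\epsilon}e^{\gamma/2+\sqrt\gamma W}$. So $\pi>\rho$ forces
\[
\sqrt\gamma\,W>(\eta/2-\eta^2/64)L-\log2\ge\eta L/4 ,
\]
which has probability at most $e^{-\eta^2L/64}=\rho$. Thus $\P(\mathcal U^c\mid\Pi=1)\le2\rho$, and $\E m\Pi\le\rho\epsilon+2\rho\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Rescale so that $M=1$. If $\tpp(S)\ge\eta$ and $\fdp(S)\le1-\eta$, then expanding the square gives $\|\beta-\eta1_S\|^2\le(1-\eta^2)k$. Apply Lemma~\ref{lem:rob} with no hints, $\omega=1$, $\lambda=(1-3\eta^2/4)\epsilon$ and $\nu=\rho$. Choose $\sigma_0<\sigma$ with $\delta\sigma_0^2\le\epsilon/4$. Take $E_p$ to be so small a multiple of $p$ that $\cA^+$ runs in time $e^{\rho n/2}$.

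Put $r_0=\epsilon+\delta\sigma_0^2$, and use Lemma~\ref{lem:core} with $\gamma=\gamma_0=\delta/r_0$, letting $\mathcal J$ be the event of disclosure by $o^+$. Set
\[
r_1=r_0-D,\qquad\Delta_1=\frac{\delta D}{r_0r_1},\qquad\theta=\frac{\epsilon-D}{r_1}\in(\tfrac12,1),\qquad d=\lceil p\,\P(\mathcal U)+p^{2/3}\rceil .
\]

\emph{Embedding the sample.} For each $j\le p$, the test draws from their joint law the observation $Y_j$, the indicators of $\mathcal J$ and $\mathcal U$, and also $\beta_j$ if $\mathcal U$ fails. It thereby knows the vector $m$. With high probability the set $U$ of remaining coordinates has at most $d$ elements. Given the draws, their coefficients should be i.i.d.\ Bernoulli$(\rho)$. We identify them with the first $|U|$ hidden Bernoulli variables of the testing problem.

Place the first $|U|$ columns of the sample in the positions $U$, and fill the other columns with independent normals. Under $H_0$ the resulting rows are standard normal. Under $H_1$ they have the form \eqref{eq:spike} in dimension $p$, with spike $v=\beta-m$ and strength $\theta+o_\P(1)$.

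\emph{Building the regression.} Suppose for a moment that the test also had $h_1=\sqrt{\Delta_1}\beta+g_1$, with $g_1$ an independent standard normal vector. Use \eqref{eq:alg} with $T=1$, $h_0=Y/\sqrt{\gamma_0}$ and $u_1=m/\|m\|$. Couple the result to an exact regression at level $\sigma_0$ as in Appendix~\ref{app:sim}. In doing so, include the randomness defining $U$ in $\cF_0$, and use the actual spike strength in $\bar v$. By the law of large numbers and $\E m^2=\E m\Pi$,
\[
b_1/\sqrt p\to\sqrt D,\qquad R_0/p\to r_0,\qquad R_1/p\to r_1,\qquad\|\bar v-\bar w_1\|^2/p\to0
\]
in probability. By \eqref{eq:true} and \eqref{eq:rest}, the squared distance between the two data sets is $o_\P(p)$. So $\cA^+$ would return a vector with $\cL\le\lambda$ with high probability, along a subsequence.

Condition on everything except $g_1$ and the randomness of $\cA^+$. With high probability, the conditional chance of success is at least $1/2$. For small $\rho$, we also have with high probability
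\[
\Delta_1\|\beta\|^2\le(1+o_\P(1))\,nD/r_1<4\rho n .
\]
The test does not have $h_1$, and substitutes a standard normal vector. By \eqref{eq:shift}, one attempt then succeeds with probability at least $e^{-4\rho n}/4$. So $\lceil pe^{4\rho n}\rceil$ attempts succeed with high probability. For large $p$, the total time and the length of the list are at most $e^{5\rho n}$.

\emph{Testing.} For small $\rho$, with high probability $(1-\eta^2/4)\epsilon p\le\|v\|^2\le\epsilon p$. By the calculation in \eqref{eq:corr}, a successful output $b$ gives $\psi=b-m$ with $\langle\psi,v\rangle^2\ge\frac12\eta^2\|\psi\|^2\|v\|^2$. An unused row has variance at most $1-\eta^2/4$ in this direction. Reject if $n$ unused rows have mean square below $1-\eta^2/8$ in one of the listed directions. The power tends to one along the subsequence. Since $\P(\chi_n^2\le n(1-x))\le e^{-nx^2/4}$ for a chi-square variable with $n$ degrees of freedom, the size is at most $\exp(5\rho n-\eta^4n/256)$. This tends to zero for small $\rho$.

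Finally, $\rho d\ge p\,\P(\mathcal U,\Pi=1)\ge\epsilon p/2$. Hence $n\le4L\rho d=256\eta^{-2}\rho d\log(1/\rho)$. For $\epsilon_0$ small in terms of $\eta$, this gives $2n\le N$ and $5\rho n\le\sqrt\rho\cdot\rho d$. Given $d$, the test tries the boundedly many $p$ that correspond to it.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Dividing $y$ by $M$ gives the Bernoulli prior and noise level $\sigma/M$. In (a), \eqref{eq:gstar} gives $\gamma^\sharp\le\bar\gamma<\infty$, and $q$ is nonincreasing in $\gamma$.

In (b), every fixed point of $F$ is at least $(1-\delta^\sharp/\delta)M^2/\sigma^2$. So \eqref{eq:se}, which needs no stability, holds with $\gamma'\to\infty$ as $M\to\infty$. Select $\{j:s_j>\gamma'/2\}$.

For (c), the variable $m$ in Lemma~\ref{lem:core} is a conditional mean of $\Pi$ given information that includes $Y_\gamma$. So $\mmse_\epsilon((2-\eta)L)\ge\epsilon-D\ge(1-3\rho)\epsilon$, which gives the lower bound. Soft thresholding of $\sqrt\gamma\,\Pi+W$ at level $t$ has risk at most $e^{-t^2/2}$ when $\Pi=0$ and at most $1+t^2$ otherwise. Taking $t^2=2L$ gives $\gamma\,\mmse_\epsilon(\gamma)\le\epsilon(2+2L)$ for all $\gamma$.
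\end{proof}

\section{Proof of Proposition~\ref{prop:ld}}

We adapt the argument of \cite{BKW}. Let $v,v'$ be independent copies of the spike given the labels, and put $x=\langle v,v'\rangle/(\|v\|\|v'\|)$. For any spike prior, \cite{BKW} shows that the degree-$D$ projection of the likelihood ratio has squared norm equal to the expectation of
\[
\Psi(x)=\sum_{i\le D/2}\binom{N/2+i-1}i(\theta x)^{2i},
\]
a truncation of the series for $(1-\theta^2x^2)^{-N/2}$. Apply this given the labels. By Cauchy--Schwarz, it suffices to bound $\E\Psi(x)$, where the labels are averaged too.

Fix a small $\kappa>0$. Outside an event of probability at most $Ce^{-cp}$, both $\|v\|^2$ and $\|v'\|^2$ exceed $(1-\kappa)p\E v_1^2$, and $|\langle v,v'\rangle|\le\kappa p$. That event contributes $o(1)$, because $\Psi\le\binom{N/2+D}D=e^{o(p)}$.

The products $v_jv_j'$ are i.i.d., bounded and centered, with variance $\varsigma^2=\E[\Var(v_1\mid\ell_1)^2]$. Put $\Xi=\langle v,v'\rangle/(\varsigma\sqrt p)$ and choose $\Lambda<\Lambda_1<\Lambda_2<1$. If $\kappa$ is small enough and $p$ is large, then off the exceptional event
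\[
\Psi(x)\le(1-\theta^2x^2)^{-N/2}\le e^{\Lambda_1\Xi^2/2}.
\]
Bernstein's inequality gives $\P(|\Xi|\ge t)\le2e^{-\Lambda_2t^2/2}$ for $t\le\kappa\sqrt p/\varsigma$. Integrating this tail shows that $\E\Psi(x)=O(1)$. \qed

\end{document}
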